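\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[left=2.5cm,right=2.5cm]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Id}{\mathrm{Id}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\par\noindent{\it Proof.}}{\hfill$\square$\par\medskip}

\begin{document}
\title{Exact Representation by Input Convex Kolmogorov--Arnold Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article proves an exact representation theorem for input convex Kolmogorov--Arnold networks (ICKANs). Every function given by a closed formula, with positive definite Hessian on the cube, is equal to a finite ICKAN. This covers all strongly convex polynomials, rational functions and tanh networks. For a polynomial in a fixed number of variables, the size of the network is polynomial in the degree and the condition number. If a unit may read the difference of two neurons, the representation extends to every strongly convex superposition of $C^2$ functions of one variable. Examples show that neither the Hessian condition nor this second input can be removed. We deduce that the cubic and the partially convex networks of Deschatre and Warin are universal, and we obtain convergence rates whose exponents do not depend on the dimension.
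\end{abstract}

\section{Introduction}
The Kolmogorov--Arnold theorem \cite{kolmogorov} writes every continuous function on $K=[0,1]^n$ exactly, using additions and finitely many functions of one variable. Kolmogorov--Arnold networks (KANs) \cite{kan} imitate this by composing layers
\begin{equation}\label{eq:layer}
(z_j)_j\longmapsto\Bigl(\sum_j\Phi_{i,j}(z_j)\Bigr)_i .
\end{equation}
Their main guarantee also starts from an exact representation. If the target is a finite composition of smooth layers \eqref{eq:layer}, then cubic splines with $P$ cells approximate it with error $O(P^{-4})$, for a fixed architecture and in any dimension \cite[Theorem 2.1]{kan}.

Deschatre and Warin \cite{dw}, and independently Thakolkaran et al.\ \cite{thak}, introduced input convex KANs (ICKANs). As in input convex neural networks (ICNNs) \cite{amos}, all the functions $\Phi_{i,j}$ are convex, and those after the first layer are non-decreasing. These constraints forbid subtracting or multiplying nonlinear neurons, and the Kolmogorov--Arnold theorem no longer applies. This raises the following question: \emph{if a convex function is a superposition of smooth functions of one variable, is it a superposition of convex and monotone ones?}

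\medskip

To our knowledge, the only general exact result concerns piecewise affine functions, which are ReLU ICNNs as soon as they are convex \cite{chen}. The architecture may have to be enlarged \cite{gagneux,bakaev}. Smooth targets have been treated by approximation, mostly through maxima of affine functions \cite{chen,dw,park} or log-sum-exp functions \cite{calafiore}. The first approach needs at least of order $\epsilon^{-n/2}$ affine pieces for a strongly convex target, see for instance \cite{socicnn}. Hundrieser, Kong and Schmidt-Hieber \cite{hycnn} use units with two inputs and obtain fast rates for monomials and for power series with non-negative coefficients. In \cite{dw}, universality is proved for the piecewise-linear ICKAN and is left open for the cubic and the partially convex networks.

The question also belongs to convex optimization, since an ICKAN is an expression whose convexity follows from the composition rules of disciplined convex programming \cite{dcp}. These rules imply positivity rules for the Hessian \cite{klaus}, and we are asking for a converse. Helton and Nie \cite{heltonnie} and Scheiderer \cite{scheiderer} proved that smooth, positively curved, compact convex semialgebraic sets are projections of sets defined by semidefinite, respectively second-order cone, constraints. Such a description involves an optimization over auxiliary variables, whereas a network is an explicit formula.

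\medskip

In this article we answer the question for functions with positive definite Hessian:
\begin{itemize}
\item Every such function given by a closed formula is exactly a finite ICKAN, with a polynomial bound on the size. The composition rules are thus complete for these functions, provided the functions of one variable can be chosen freely. A polynomial is even exactly a Cubic-ICKAN with three cells per edge.
\item For general superpositions of $C^2$ functions, the answer is positive once a unit may read the difference of two neurons. Without this change, it is negative already for cubic splines.
\end{itemize}

Section \ref{sec:ickan} states these results and the convergence theorem that follows from them. Section \ref{sec:pickan} treats partial convexity, and Section \ref{sec:ot} gives the consequence for optimal transport. The proofs of the theorems are in the appendices.

\section{ICKAN}\label{sec:ickan}
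We call $f\in C^2(K)$ \emph{strongly convex} if $\nabla^2f$ is positive definite at every point of $K$. We write
\[
q(x)=|x|^2 ,
\]
and $\|f\|_r$ is the largest sup norm on $K$ of a derivative of $f$ of order at most $r$. We first describe the functions of one variable and the layers, and then give the results.

\subsection{The one-dimensional functions}
The \emph{closed-form} functions on a cube or an interval form the smallest set which contains the constants and the coordinates and is stable under sums, products and the operations
\[
g\mapsto e^g,\qquad g\mapsto\sin g,\qquad g\mapsto\arctan g,\qquad g\mapsto\log g\quad(\text{when }g>0\text{ everywhere}).
\]
This set is also stable under division by a nowhere vanishing function and under real powers of a positive function. It contains all perceptrons with tanh, sigmoid, softplus, SiLU or sine activations, and all KANs built on polynomials or Gaussian radial functions, whatever their depth and the signs of their weights.

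In what follows, $\F$ is one of the following classes of functions on compact intervals: polynomials, rational functions without poles, closed-form functions, analytic functions, piecewise polynomials of class $C^2$, or $C^r$ functions for a given $2\le r\le\infty$. On each interval, $\F$ is an algebra of $C^2$ functions containing the polynomials. The \emph{$\F$-superpositions} are the functions on $K$ obtained from the coordinates by finitely many sums and operations $g\mapsto\phi(g)$, where $\phi\in\F$ is defined on an interval containing $g(K)$. They are the unconstrained KANs with edges in $\F$.

A function $\phi$ is \emph{admissible} on a compact interval if $\phi'>0$ and $\phi''>0$ on that interval.

\subsection{The ICKAN layers}\label{sec:layers}
It is convenient to list the nonlinear units one at a time. A \emph{convex network of size $m$} is a sequence
\begin{equation}\label{eq:net}
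z_j=\phi_j(u_j),\qquad u_j=\ell_j+\sum_{i<j}w_{j,i}z_i,\qquad j=1,\ldots,m,
\end{equation}
where $\ell_j$ is an affine function of $x$, $w_{j,i}\ge0$, and $\phi_j\in\F$ is admissible on an interval containing $u_j(K)$. The network \emph{computes} every function $\ell+\sum_iw_iz_i$ with $\ell$ affine and $w_i\ge0$. We denote by $\cC(\F)$ the cone of all functions on $K$ computed by such networks.

These functions are ICKANs in the sense of \cite{dw}. To see this, continue each $\phi_j$ to $\R$ by its tangents at the ends of its interval. Let layer $0$ output the $2n$ functions $\pm x_i$. For $1\le j\le m$, let layer $j$ copy its input and append $u_j$. A last layer forms the output. This gives $m+2$ layers of width at most $2n+m$. Each edge is affine or is a positive multiple of $\phi_i$ leaving a copy of $u_i$, and all edges after layer $0$ are non-decreasing. We call this the \emph{layered form} of the network.

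In \cite{dw}, each neuron is given an interval, obtained by adding the ranges of its incoming edges. This interval is divided into $P$ cells, either uniformly or by trainable knots (the adaptive grid), and the outgoing edges are splines on this grid. An edge leaving a constant neuron is understood to be a constant. The splines are piecewise linear in the P1-ICKAN, and piecewise cubic and $C^1$ in the Cubic-ICKAN. In the latter, the second derivatives at the two ends of a cell of length $h$ are $2\sigma d/h$ and $2(1-\sigma)d/h$, with free parameters $d\ge0$ and $0<\sigma<1$. So on each closed cell the second derivative must be either positive or identically zero. The Cubic-ICKAN also clips each neuron from below at the sum of the smallest knot values of its incoming edges. This has no effect on a layered form, whose edges are all monotone.

Finally, we denote by $\cC_2(\F)$ the cone obtained by also allowing \emph{two-input units}
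\begin{equation}\label{eq:gate}
z_j=v_j+\phi_j(u_j-v_j).
\end{equation}
Here $u_j$ and $v_j$ are computed by the preceding units, and $\phi_j\in\F$ is admissible with $\phi_j'<1$ on an interval containing $(u_j-v_j)(K)$. Convexity is preserved, because
\[
\nabla^2z_j=\phi_j'\,\nabla^2u_j+(1-\phi_j')\,\nabla^2v_j+\phi_j''\,\nabla(u_j-v_j)\nabla(u_j-v_j)^\top .
\]
For $\phi_j(t)=\log(1+e^t)$, \eqref{eq:gate} is the log-sum-exp unit of \cite{hycnn}.

\subsection{Representation results}
\begin{theorem}\label{th:main}
Every strongly convex closed-form function $f$ on $K$ is exactly a finite ICKAN. More precisely, $f\in\cC(\F)$ for the class $\F$ of closed-form functions. If $f$ is a polynomial, respectively a rational function, one can take for $\F$ the polynomials, respectively the rational functions.
\end{theorem}

\begin{theorem}\label{th:two}
For each of the classes $\F$, a strongly convex function on $K$ is an $\F$-superposition if and only if it belongs to $\cC_2(\F)$.
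\end{theorem}
Both theorems are proved in Appendix \ref{app:main}. The idea is to set aside a small multiple $\delta q$ of the quadratic and to approximate $f-\delta q$ by a convex network. The error $g$ is not convex, but we show that $\delta q+g$ is itself exactly a convex network. This rests on a calculus which recovers subtraction and multiplication at the price of multiples of $q$.

The construction is quantitative, as shown in Appendix \ref{app:size}.
\begin{theorem}\label{th:size}
Let $\F$ be the class of closed-form functions. There is an exponent $c$, depending only on $n$, with the following properties.
\begin{enumerate}
\item A polynomial $f$ of degree at most $D$ with $\Id\le\nabla^2f\le\kappa\,\Id$ on $K$ is computed by a network \eqref{eq:net} of size at most $(D\kappa)^c$.
\item If $f$ is a convex closed-form function and $0<\epsilon\le1/2$, then $f+\epsilon q$ is computed by a network \eqref{eq:net} of size at most $C_f\,\epsilon^{-c}$.
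\end{enumerate}
\end{theorem}

\begin{remark}
In the first statement, the exponent must grow with $n$. The Taylor expansion of order $D$ at a point of a smooth network of size $m$ is a polynomial function of $O(m^2+mn+mD)$ numbers. For $\kappa=2$, the polynomials considered contain an open subset of a space of dimension $\binom{n+D}{n}$. Hence, for fixed $n\ge2$, some of them need a size at least of order $D^{n/2}$. This is Hilbert's counting argument \cite{hilbert}.
\end{remark}

For polynomials, the splines of \cite{dw} are already sufficient. The proof is in Appendix \ref{app:cubic}.
\begin{theorem}\label{th:cubic}
Fix $P\ge3$. Every strongly convex polynomial on $K$, of any degree, is exactly a Cubic-ICKAN with adaptive grids of $P$ cells.
\end{theorem}

The next proposition, proved in Appendix \ref{app:sharp}, shows that Theorem \ref{th:main} needs strong convexity and that Theorem \ref{th:two} needs the second input. A piecewise analytic function is one with finitely many pieces, each of which extends analytically beyond its end points.
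\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item The convex rational function $x_1^2/(1+x_2)$ on $[0,1]^2$ is not a finite ICKAN, for any choice of continuous edges.
\item For $R$ large, $Rq(x)+\max(x_3-x_1x_2,0)^3$ is a strongly convex superposition of $C^2$ cubic splines on $[0,1]^3$. It is not a finite ICKAN with piecewise analytic edges.
\end{enumerate}
\end{proposition}

\subsection{Convergence results}
Exact representation gives the convergence of the Cubic-ICKAN, at the rate known for unconstrained KANs.
\begin{theorem}\label{th:conv}
\begin{enumerate}
\item Let $f$ be a strongly convex closed-form function. There are a depth, a width and a constant $C_f$ such that, for every $P$, some Cubic-ICKAN $F_P$ with this architecture and uniform grids of $P$ cells satisfies
\[
\|f-F_P\|_0\le C_fP^{-4},\qquad \|f-F_P\|_1\le C_fP^{-3}.
\]
With the same architecture and grids, some P1-ICKAN has uniform error at most $C_fP^{-2}$.
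\item Fix $P\ge3$ and an integer $r\ge0$. Every convex $f\in C^r(K)$ is a limit in $C^r(K)$ of Cubic-ICKANs with adaptive grids of $P$ cells. For $r\le1$, the same holds with uniform grids if $P$ is allowed to vary.
\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{app:conv}. In the first statement the network has $O(P)$ parameters, so accuracy $\epsilon$ costs $O(\epsilon^{-1/4})$ parameters. The implied constant depends on $f$, and through it on $n$.

\section{PICKAN}\label{sec:pickan}
We now consider functions $f(x,y)$ on $[0,1]^{n_x}\times[0,1]^{n_y}$ which are convex in $y$ only. The partial network (PICKAN) of \cite{dw} is
\begin{equation}\label{eq:pickan}
X_1=A_0(x),\quad Y_1=X_1+B_0(y),\qquad X_{i+1}=A_i(X_i),\quad Y_{i+1}=X_{i+1}+B_i(Y_i),
\end{equation}
with output $B_L(Y_L)$. The $A_i$ are unconstrained KAN layers and the $B_i$ are the layers of an ICKAN. The variable $x$ thus acts on the convex part only by shifting its neurons. The following result, proved in Appendix \ref{app:conv}, shows that this is enough.

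\begin{theorem}\label{th:pickan}
Let $f$ be a closed-form function such that $\nabla^2_{yy}f$ is positive definite everywhere. Then $f$ is exactly a finite network \eqref{eq:pickan}. If $f$ is a polynomial, the layers can be taken cubic, with adaptive grids and any fixed $P\ge3$. Moreover, when $P$ is allowed to vary, both the P1 and the cubic PICKANs with uniform grids are dense, for the sup norm, in the continuous functions which are convex in $y$.
\end{theorem}

\section{Application for optimal transport}\label{sec:ot}
Let $\mu$ be an absolutely continuous probability measure on $K$. By Brenier's theorem \cite{brenier}, the gradient of a convex $C^1$ function is the optimal map, for the quadratic cost, from $\mu$ to its image.
\begin{corollary}
Suppose that the optimal map from $\mu$ to $\nu$ is $T=\nabla f$, with $f$ strongly convex and closed-form. Then $T$ is exactly the gradient of a finite ICKAN. There are also Cubic-ICKANs $F_P$ with $O(P)$ parameters such that $\nabla F_P$ is the optimal map from $\mu$ to $\nu_P=\nabla F_P\#\mu$ and
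\[
W_2(\nu,\nu_P)^2\le\int|T-\nabla F_P|^2\,d\mu\le C_fP^{-6}.
\]
\end{corollary}
The first inequality comes from the coupling $(T,\nabla F_P)\#\mu$, and the rest follows from Theorems \ref{th:main} and \ref{th:conv}. In \cite{dw}, the good results for a tensorized map are attributed to the smooth Kolmogorov--Arnold representation of its potential. The corollary shows that such a representation, compatible with the convexity constraints, does not require separability.

\begin{remark}
The product test of \cite{dw} uses $f(x)=3^{-n}\prod_i(x_i^2+x_i+1)$. Theorem \ref{th:cubic} does not apply to it, because this polynomial is not convex on $K$ when $n\ge2$. At $(1,\ldots,1)$ one has $(\partial_1-\partial_2)^2f=-2/3$. This may account for part of the error reported there for both the ICKAN and the ICNN.
\end{remark}

\section{Conclusion}
Among strongly convex functions, the constraints of an ICKAN exclude no closed formula. With two-input units, they exclude no smooth KAN at all.

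These are existence results. The networks constructed are large, and we prove nothing about training. The size bound covers closed-form activations, but not the cubic networks of Theorem \ref{th:cubic}. Two questions remain: the best exponent in Theorem \ref{th:size}, and whether the second input in Theorem \ref{th:two} is needed for the analytic class, for example for formulas involving the error function.

\appendix

\section{Proof of Theorems \ref{th:main} and \ref{th:two}}\label{app:main}
We fix a class $\F$ and let $\cK$ be either $\cC(\F)$ or $\cC_2(\F)$. We set $k=6n$. Unless stated otherwise, $C$ and $c$ are positive constants which depend only on $n$ and may change from line to line.

The plan of bounding every element by a multiple of a fixed one is borrowed from the proofs of Archimedean Positivstellens\"atze \cite{krivine,berr}. Our cone, unlike the cones used there, is not stable under products. The use of squares to multiply differences of convex functions is classical, see \cite{hartman}.

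\subsection{Certificates}
Write $g\preceq h$ if $h-g\in\cK$. This relation is transitive, is compatible with sums and non-negative multiples, and is not affected by affine terms.

The square of a positive element of $\cK$ belongs to $\cK$. So does the square of an affine function, as one sees by first adding a large constant. Completing a unit vector $a$ to an orthonormal basis, we get
\[
0\preceq(a^\top x)^2\preceq q .
\]
Let $\chi\in\F$ satisfy $|\chi'|,|\chi''|\le1$ on an interval $I\subset[-R,R]$. The functions
\[
\psi_\pm(t)=t^2+(2R+2)t\pm\chi(t)
\]
satisfy $\psi_\pm''\ge1$ and $1\le\psi_\pm'\le4R+3$ on $I$, so they are admissible. Therefore
\begin{equation}\label{eq:basic}
\pm\chi(u)\preceq u^2+(2R+2)u\qquad\text{for all }u\in\cK\text{ with }u(K)\subset I .
\end{equation}

We say that a function $g$ on $K$ \emph{has weight $t$} if
\begin{equation}\label{eq:cert}
|g|\le t\ \text{ on }K,\qquad \pm g\preceq t\,q,\qquad g^2\preceq t^2q .
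\end{equation}
It then has every larger weight. A network computing $tq+g$, $tq-g$ and $t^2q-g^2$ is called a \emph{certificate}. The third condition is the one that will replace subtraction.

Every polynomial $p$ has some finite weight. Indeed, $p$ and $p^2$ are linear combinations of powers $(a^\top x)^j$ with $|a|=1$, and \eqref{eq:basic} applies to each power, after scaling, with $u=a^\top x$. In particular $q$, $1+q$, $2+q$ and $q^2$ have certificates of weight and size at most $C$.

\begin{lemma}\label{lem:rules}
Let $g$ and $h$ have weights $s$ and $t$.
\begin{enumerate}
\item[(a)] For $\lambda\in\R$, $\lambda g$ has weight $|\lambda|s$. The sum $g+h$ has weight $C(s+t)$.
\item[(b)] Suppose $s\ge1$ and $g\in\cK$. If $\phi\in\F$ is defined on $I\supset g(K)$, then $\phi(g)$ has weight $Cs^2\|\phi\|_{C^2(I)}$. When $\cK=\cC_2(\F)$, the assumption $g\in\cK$ can be dropped.
\item[(c)] The product $gh$ has weight $Cst$.
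\item[(d)] A polynomial $p$ has a certificate of weight $C\|p\|_k$ and size at most $C(1+\deg p)^n$.
\end{enumerate}
In (a)--(c), the new certificate is obtained by adding at most $C$ units to any network which contains the given certificates and, in the first case of (b), computes $g$.
\end{lemma}
\begin{proof}
(a) The first claim is clear. Suppose that $|v|\le1$ and $\pm v\preceq q$. The functions $2+q\pm v$ are positive elements of $\cK$, so the sum of their squares, $2v^2+2(2+q)^2$, belongs to $\cK$. Hence
\[
-v^2\preceq(2+q)^2\preceq Cq .
\]
Applying this to $v=(g-h)/(s+t)$ gives
\[
(g+h)^2=2g^2+2h^2-(g-h)^2\preceq C(s+t)^2q .
\]
The first two conditions in \eqref{eq:cert} are additive.

(b) We may assume that $g$ is not constant, that $I=g(K)$ and that $\|\phi\|_{C^2(I)}=1$. Let $\chi$ be $\phi$ or $\phi^2/4$, and take $R=s$. If $g\in\cK$, then \eqref{eq:basic} gives
\[
\pm\chi(g)\preceq g^2+(2s+2)g\preceq5s^2q .
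\]
If instead $\cK=\cC_2(\F)$, apply the unit \eqref{eq:gate} with the function $\psi_\pm/(8s)$ to $u=sq+g$ and $v=sq$. This gives $\psi_\pm(g)+8s^2q\in\cK$, hence $\pm\chi(g)\preceq13s^2q$. In both cases $\phi(g)$ has weight $13s^2$.

(c) Let $g$ have weight $1$. The functions $q\pm g$ belong to $\cK$ and have weight $C$ by (a). Their squares have weight $C$ by (b). By (a), so does
\[
g^2=\tfrac12(q+g)^2+\tfrac12(q-g)^2-q^2 .
\]
The identity $4gh=(g+h)^2-(g-h)^2$ now gives the case $s=t=1$, and scaling gives the general case.

Each of these three arguments uses a bounded number of new units.

(d) Let $T_j$ be the Chebyshev polynomial of degree $j$ on $[0,1]$. By Markov's inequality, $\|T_j\|_{C^2([0,1])}\le C(1+j)^4$. Each $x_i$ belongs to $\cK$ and has weight $1$. By (b) and (c), $T_\alpha=\prod_iT_{\alpha_i}(x_i)$ has a certificate of weight $C\prod_i(1+\alpha_i)^4$ and size $C$.

Write $p=\sum_\alpha c_\alpha T_\alpha$. Up to bounded factors, the $c_\alpha$ are Fourier coefficients of $\theta\mapsto p\bigl(\frac{1+\cos\theta_1}2,\ldots,\frac{1+\cos\theta_n}2\bigr)$. Six integrations by parts in each variable with $\alpha_i\ne0$ give
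\[
|c_\alpha|\le C\|p\|_k\prod_i(1+\alpha_i)^{-6}.
\]
We add the relations $\pm c_\alpha T_\alpha\preceq C\|p\|_k\prod_i(1+\alpha_i)^{-2}\,q$ and obtain $\pm p\preceq C\|p\|_k\,q$. The same bound for the polynomial $p^2$ gives $p^2\preceq C\|p\|_k^2\,q$. The two expansions have at most $C(1+\deg p)^n$ terms.
\end{proof}

\subsection{Sums of exponentials}
Log-sum-exp functions approximate convex functions uniformly \cite{calafiore}. We need a version with derivatives, which follows from Laplace's method.

\begin{lemma}\label{lem:laplace}
Let $p$ be a polynomial of degree at most $D$ with $p(0)=0$, $\nabla p(0)=0$ and $\Id\le\nabla^2p\le\kappa\,\Id$ on $K$. Put $M=D\kappa\ge2$. For every $\lambda\ge1$ there is a function $G=\sum_{i=1}^ma_ie^{\lambda\ell_i}$, with $\ell_i$ affine, such that
\[
\|Ge^{-\lambda p}-1\|_k\le M^c\lambda^{-1/2},\qquad m\le(M\lambda)^c,\qquad 0<a_i\le(M\lambda)^c,\qquad\|\ell_i\|_1\le M^c .
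\]
\end{lemma}
\begin{proof}
We have $|p|\le n\kappa$ on $K$, so Markov's inequality gives $|\partial^\alpha p|\le n\kappa(2D^2)^{|\alpha|}$ on $K$. By Taylor's formula, the same bounds hold on $K_r=[-r,1+r]^n$ up to a factor $e^{2n}$ when $r\le D^{-2}$. We can thus choose $r=M^{-c}$ so that $\nabla^2p\ge\Id/2$ on $K_r$. Let $\chi\ge0$ be a smooth function equal to $1$ on $K$, supported in the interior of $K_r$, with derivatives up to order $k+1$ bounded by $M^c$.

Let $\ell_y(x)=p(y)+\nabla p(y)^\top(x-y)$. For $x,y\in K_r$,
\[
p(x)-\ell_y(x)=(x-y)^\top A(x,y)(x-y),\qquad A(x,y)=\int_0^1(1-s)\nabla^2p\bigl(y+s(x-y)\bigr)\,ds\ge\tfrac14\Id .
\]
Set $a(y)=\pi^{-n/2}\chi(y)\sqrt{\det A(y,y)}$ on $K_r$ and $a=0$ elsewhere. For $x\in K$ and $0\le h\le1$, define
\[
H(x,h)=\int_{\R^n}a(x+hz)\exp\bigl(-z^\top A(x,x+hz)z\bigr)\,dz .
\]
Then $H(x,0)=1$. The integrand is smooth, and its derivatives in $(x,h)$ up to order $k+1$ are bounded by $M^c(1+|z|)^ce^{-|z|^2/4}$. Hence $\|H(\cdot,h)-1\|_k\le M^ch$.

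For $h=\lambda^{-1/2}$, the substitution $y=x+hz$ gives
\[
H(x,h)=\int_{K_r}\lambda^{n/2}a(y)\,e^{\lambda(\ell_y(x)-p(x))}\,dy .
\]
The exponent is non-positive, so the derivatives of this integrand in $(x,y)$ up to order $k+1$ are bounded by $(M\lambda)^c$. A Riemann sum with $(M\lambda)^c$ nodes, for a larger $c$, therefore approximates the integral within $\lambda^{-1/2}$ in $C^k(K)$. After removing the nodes where $a$ vanishes, this sum has the required form $Ge^{-\lambda p}$.
\end{proof}

The function $\log G$ is computed by a network \eqref{eq:net} with $m-1$ softplus units $\sigma(t)=\log(1+e^t)$. Indeed, with $b_i=\lambda\ell_i+\log a_i$,
\begin{equation}\label{eq:lse}
S_1=b_1,\qquad S_{i+1}=b_{i+1}+\sigma(S_i-b_{i+1}),\qquad S_m=\log G .
\end{equation}

\begin{lemma}\label{lem:dense}
Every strongly convex polynomial $p$ is a limit in $C^k(K)$ of polynomials belonging to $\cK$.
\end{lemma}
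\begin{proof}
After scaling and subtracting an affine function, Lemma \ref{lem:laplace} applies. It shows that $\lambda^{-1}\log G\to p$ in $C^k(K)$ as $\lambda\to\infty$. Fix a large $\lambda$, and a compact interval $I$ containing the ranges of all the $S_i-b_{i+1}$ in its interior. In \eqref{eq:lse}, replace $\sigma$ by polynomials converging to it in $C^k(I)$. They are eventually admissible on $I$, because $\sigma',\sigma''>0$. The resulting outputs are then polynomials in $\cK$, and they converge to $\log G$ in $C^k(K)$ by the chain rule.
\end{proof}

\subsection{From approximation to equality}
Let $\cD$ be the set of functions $g$ such that, for every $\delta>0$, there is a polynomial $p$ for which $g-p$ has weight $\delta$. Elements of $\cD$ have finite weight. In particular they are of class $C^2$.

\begin{proposition}\label{prop:key}
\begin{enumerate}
\item[(i)] $\cD$ is an algebra containing the polynomials.
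\item[(ii)] Every strongly convex element of $\cD$ belongs to $\cK$.
\item[(iii)] Let $g\in\cD$, and let $\phi\in\F$ be defined on $I\supset g(K)$. If $g$ is strongly convex, or if $\cK=\cC_2(\F)$, then $\phi(g)\in\cD$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Linear combinations are handled by Lemma \ref{lem:rules}(a). For products, write $gh-p\tilde p=(g-p)h+p(h-\tilde p)$. The weight of $p=g-(g-p)$ stays bounded as $\delta\to0$, so (a) and (c) apply.

(ii) Let $f\in\cD$ satisfy $\nabla^2f\ge8\delta\,\Id$ with $\delta>0$. Choose a polynomial $p$ such that $f-p$ has weight $\delta$. The function $\delta q+p-f$ belongs to $\cK$ and is therefore convex, so $\nabla^2p\ge6\delta\,\Id$. Thus $p_1=p-2\delta q$ is strongly convex. By Lemma \ref{lem:dense} and Lemma \ref{lem:rules}(d), there is a polynomial $F\in\cK$ such that $p_1-F$ has weight $\delta$. Then
\[
f=F+(\delta q+p_1-F)+(\delta q+f-p)
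\]
is a sum of three elements of $\cK$.

(iii) In the first case $g\in\cK$ by (ii), so Lemma \ref{lem:rules}(b) applies in both cases. Take polynomials $\pi_j\to\phi$ in $C^2(I)$. Then $(\phi-\pi_j)(g)$ has a weight tending to $0$, and $\pi_j(g)\in\cD$ by (i). Lemma \ref{lem:rules}(a) gives $\phi(g)\in\cD$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{app:formulas}
Take $\cK=\cC(\F)$. By Proposition \ref{prop:key}(ii), it suffices to show that $f\in\cD$. This is clear for a polynomial. For the other cases, let $g\in\cD$. We rewrite each operation on $g$ so that functions of one variable are applied only to strongly convex elements of $\cD$. Parts (i) and (iii) of the proposition then show that the result is in $\cD$.

\paragraph{Inverse and logarithm.} Let $g>0$. We use a convexifying multiplier, in the spirit of \cite{kurdyka}. Put $\beta=1/(2n)$ and $v=\log(1+\beta q)$. Since $\beta q\le1/2$,
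\[
\nabla^2v\ge\frac{2\beta(1-\beta q)}{(1+\beta q)^2}\,\Id>0 .
\]
For a large integer $j$, both $jv$ and $jv+\log g$ are strongly convex. So are their exponentials, which are the polynomial $E=(1+\beta q)^j$ and the function $gE\in\cD$. We write
\[
\frac1g=E\cdot\frac1{gE},\qquad \log g=\log(gE)-\log E .
\]
The first identity only uses the function $1/t$, and it settles the rational case.

\paragraph{Exponential and sine.} For $R>0$ large, $u=g+Rq$ and $Rq$ are strongly convex, and
\[
e^g=e^ue^{-Rq},\qquad \sin g=\sin u\,\cos(Rq)-\cos u\,\sin(Rq).
\]

\paragraph{Arctangent.} Set $g_0=g$ and $g_{j+1}=g_j/\bigl(1+(1+g_j^2)^{1/2}\bigr)$. These functions are in $\cD$ by the previous cases. Moreover $g_j=\tan(2^{-j}\arctan g)$ tends to $0$ in $C^2(K)$. For $j$ large, $|qg_j|<1$ and $u=(q+g_j)/(1-qg_j)\in\cD$ is strongly convex, being close to $q$ in $C^2(K)$. Finally,
\[
\arctan g=2^j(\arctan u-\arctan q).
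\]
Thus, when $\F$ is the closed-form class, $\cD$ contains every closed-form function. \hfill$\square$

\subsection{Proof of Theorem \ref{th:two}}
Take $\cK=\cC_2(\F)$. By Proposition \ref{prop:key}(i) and (iii), every $\F$-superposition belongs to $\cD$. By (ii), the strongly convex ones belong to $\cK$. Conversely, \eqref{eq:net} and \eqref{eq:gate} produce $\F$-superpositions, because $\F$ contains the affine functions. \hfill$\square$

\section{Proof of Theorem \ref{th:size}}\label{app:size}
Here $\cK=\cC(\F)$ for the closed-form class, and the letters (a)--(d) refer to Lemma \ref{lem:rules}.

\subsection{Polynomials}
We may assume $f(0)=0$ and $\nabla f(0)=0$. Put $M=D\kappa$ and $p=2f-q/2$, so that $\Id\le\nabla^2p\le2\kappa\,\Id$. Let $\eta\in(0,1/2]$ be a constant depending only on $n$, to be fixed below. By Lemma \ref{lem:laplace} with $\lambda=M^c$, there is a sum $G$ with $m\le M^c$ terms such that
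\[
w=Ge^{-\lambda p}-1\quad\text{satisfies}\quad\|w\|_k\le\eta .
\]

\paragraph{A certificate for $w$.} By (d), $p$ has a certificate of weight $R\le M^c$ and size at most $M^c$. This network computes $u=p+Rq$, and
\[
1+w=\sum_{i=1}^ma_i\,e^{\lambda\ell_i}\,e^{-\lambda u}\,e^{\lambda Rq}.
\]
The polynomials $\lambda\ell_i$, $\lambda u$ and $\lambda Rq$ belong to $\cK$ and have degree at most $D$. Their $C^k$ norms, and by (d) their weights and the total size of their certificates, are bounded by some $\Lambda=M^c$.

Replace the exponential in each of the three factors by its Taylor polynomial of degree $d$. This gives a polynomial $1+\tilde w$ of degree at most $3dD$. In $C^k([-\Lambda,\Lambda])$, the exponential and its Taylor polynomials have norm at most $e^\Lambda$, and their difference has norm at most $2^{-d}$ once $d\ge C\Lambda$.

Changing one factor at a time, we write $w-\tilde w$ as a sum of $3m$ terms. Each is $a_i$ times a product of three factors, one of which is a Taylor remainder. By (a)--(c), $w-\tilde w$ has weight $\exp(M^c)\,2^{-d}$, at the cost of $Cm$ further units. By the chain rule, $\|w-\tilde w\|_k$ obeys a bound of the same form. The exponent $c$ here does not depend on $d$, so we can choose $d$ bounded by a fixed power of $M$ such that both bounds are at most $\eta$.

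Then $\|\tilde w\|_k\le2\eta$. By (d), $\tilde w$ has a certificate of weight $C\eta$ and size $C(1+3dD)^n$. Altogether, $w$ has a certificate of weight $C\eta$ and size at most $M^c$.

\paragraph{Removing the error.} By (c), $(1+q)w$ has weight $C\eta$. Fix $\eta$ so that this is at most $1$. Then
\[
u_1=(1+q)(1+w)=1+\bigl(q+(1+q)w\bigr)
\]
is computed by the network, has weight $C$, and satisfies $u_1\ge1/2$. By (b) and (a), $\log(1+w)=\log u_1-\log(1+q)$ has a weight $C_0$ which depends only on $n$. We may assume that $\lambda$ was chosen at least $2C_0$. Since $\log G=\lambda p+\log(1+w)$,
\[
2f=\frac1\lambda\log G+\frac1\lambda\bigl(C_0q-\log(1+w)\bigr)+\Bigl(\frac12-\frac{C_0}\lambda\Bigr)q .
\]
By \eqref{eq:lse} and the construction above, all three terms are computed by a network of size at most $M^c$. \hfill$\square$

\subsection{Closed-form functions}
In this subsection, $C$ and $b$ may depend on the functions considered. Call $g$ \emph{fast} if there is $b$ with the following property: for every $t\ge2$, there is a polynomial $p_t$ of degree at most $t^b$ such that $g-p_t$ has a certificate of weight $e^{-t}$ and size at most $t^b$. A constant factor in the weight is harmless, since $t$ can be shifted. The proof of Proposition \ref{prop:key}(i) shows that the fast functions form an algebra containing the polynomials.

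Let $u$ be fast and strongly convex, with polynomials $p_t$. Then $u\in\cK$ by Proposition \ref{prop:key}(ii). We claim that $\phi(u)$ is fast if $\phi$ is a closed-form function on $I=u(K)$. Since $\phi$ is analytic, its Chebyshev series converges geometrically in $C^2(I)$. So there is a polynomial $\pi(z)=\sum_j\pi_jz^j$ of degree at most $Ct$ with $\|\phi-\pi\|_{C^2(I)}\le e^{-t}$. As $\pi$ is bounded on $I$, its coefficients are bounded by $e^{Ct}$. By (b), $(\phi-\pi)(u)$ has a certificate of weight $Ce^{-t}$ and size $C$. By (a) and (c),
\[
\pi(u)-\pi(p_s)=(u-p_s)\sum_j\pi_j\sum_{0\le i<j}u^ip_s^{\,j-1-i}
\]
has a certificate of weight $e^{Ct^2-s}$ and size at most $s^b+Ct^3$. Taking $s$ to be a large multiple of $t^2$ proves the claim.

Section \ref{app:formulas} uses only these operations, so every closed-form function is fast. Now let $f$ be convex and closed-form, with polynomials $p_t$, and take $t=\log(4/\epsilon)$. In
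\[
f+\epsilon q=\Bigl(f-p_t+\frac\epsilon4q\Bigr)+\Bigl(p_t+\frac{3\epsilon}4q\Bigr),
\]
the first term is computed by a network of size at most $t^b$. The second is a polynomial of degree at most $2+t^b$, with Hessian between $\epsilon\,\Id$ and $C\,\Id$. By the first part, the total size is at most $t^b+(Ct^b/\epsilon)^c\le C_f\,\epsilon^{-c-1}$. \hfill$\square$

\section{Proof of Theorem \ref{th:cubic}}\label{app:cubic}
A \emph{basic spline} is a polynomial of degree at most $3$, admissible on a compact interval, and continued to $\R$ by its tangents at the two ends. We show that every admissible polynomial is a monotone network of basic splines.

Let $\cM$ be the smallest convex cone of functions on $\R$ with the following properties. It contains the constants and the identity. If $y\in\cM$ is not constant and $\gamma$ is a basic spline with interval $[y(0),y(1)]$, then $\gamma(y)\in\cM$. By induction, every element of $\cM$ is $C^1$, constant or strictly increasing, polynomial on $[0,1]$, and affine on each side of $[0,1]$. It is therefore determined by its restriction to $[0,1]$, and we identify it with this polynomial. Let $\omega(s)=s+s^2\in\cM$.

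\begin{lemma}\label{lem:cubic}
For every polynomial $y$, one has $y+R\omega\in\cM$ for all large $R$.
\end{lemma}
\begin{proof}
Let $\cM'$ be the convex cone of polynomials with this property, and let $V=\cM'\cap(-\cM')$, which is a vector space. It contains the polynomials of degree at most $3$, since for these $y+R\omega$ is admissible on $[0,1]$ for $R$ large. If $y\in\cM$ and $y+b>0$ on $[0,1]$, then
\begin{equation}\label{eq:cube}
(y+b)^2\in\cM,\qquad A(y+b)^2\pm y^3\in\cM\quad\text{for $A$ large}.
\end{equation}

We first show that $\cM'$, and hence $V$, contains the space $W$ of polynomials of degree at most $6$. Otherwise there is a nonzero linear form $L$ on $W$ which is non-negative on the proper convex cone $\cM'\cap W$. It vanishes in degrees at most $3$. Write $L_j=L(s^j)$. For $\alpha>0$ and $\beta>3$, the polynomial $y=\alpha s+\beta s^2\pm s^3$ is admissible on $[0,1]$. Hence
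\[
0\le L\bigl((y+1)^2\bigr)=(\beta^2\pm2\alpha)L_4\pm2\beta L_5+L_6 .
\]
Letting $\alpha\to\infty$ with both signs gives $L_4=0$. Letting $\beta\to\infty$ then gives $L_5=0$. The second relation in \eqref{eq:cube}, with $y=\omega$, gives $L_6=0$. So $L=0$, a contradiction.

Now suppose that $V$ contains all degrees up to $2j$, with $j\ge3$. Let $\deg y\le j$. For all large $R$ we have $y+R\omega\in\cM$, and \eqref{eq:cube} gives $(y+R\omega)^3\in V$. This is a polynomial in $R$, so its constant coefficient $y^3$ is in $V$. By polarization, $V$ contains all products of three polynomials of degree at most $j$. It thus contains all degrees up to $3j\ge2(j+1)$, and the lemma follows by induction.
\end{proof}

Apply the lemma to the monomials $\pm s^j$ and take non-negative combinations. This shows that, for each $D$,
\begin{equation}\label{eq:interior}
\omega+y\in\cM\quad\text{whenever $\deg y\le D$ and the coefficients of $y$ are small enough.}
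\end{equation}

Let $\phi$ be a polynomial admissible on $[a,b]$. For an integer $J$, put $h=(b-a)/J$ and $t_i=a+ih$. On $[a,b]$, Taylor's formula gives
\[
\phi(t)=\phi(a)+\sum_{i=0}^{J-1}\theta_i(t),\qquad \theta_i(t)=\frac{\phi'(a)}J(t-a)+\int_{t_i}^{t_{i+1}}\max(t-\tau,0)\,\phi''(\tau)\,d\tau .
\]
The function $y_i(s)=h^{-2}\theta_i(t_i+hs)$ is $C^1$ on $\R$ and affine on each side of $[0,1]$. On $[0,1]$,
\[
y_i(s)=y_i(0)+\frac{\phi'(a)}{b-a}\,s+\frac{\phi''(t_i)}2\,s^2+r_i(s),
\]
where $\deg r_i\le\deg\phi$ and the coefficients of $r_i$ are $O(h)$, uniformly in $i$. Choose $\beta>0$ smaller than both $\phi'(a)/(b-a)$ and $\min\phi''/2$. Then $y_i$ is the sum of an admissible quadratic and of $\beta\omega+r_i$. By \eqref{eq:interior}, all the $y_i$ belong to $\cM$ when $J$ is large, and
\begin{equation}\label{eq:subst}
\phi(t)=\phi(a)+h^2\sum_iy_i\Bigl(\frac{t-t_i}h\Bigr),\qquad t\in[a,b].
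\end{equation}

By Theorem \ref{th:main}, a strongly convex polynomial $f$ is computed by a network \eqref{eq:net} with polynomial units. Substituting \eqref{eq:subst} for each unit gives a network of the same form, still computing $f$, whose functions $\phi_j$ are basic splines on $\R$.

In its layered form, the edges leaving any one neuron have at most two breakpoints in total. Proceeding layer by layer, we place knots at the breakpoints interior to the neuron's interval, and we place the remaining knots arbitrarily. This is possible since $P\ge3$. On each closed cell, every edge is then affine, or a polynomial of degree at most $3$ with positive second derivative. By Section \ref{sec:layers}, this is a Cubic-ICKAN. \hfill$\square$

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}
\subsection{First statement}
Call a function \emph{radially affine} on a disc if it is affine there along each line through the point $(0,-1)$. The function $x_1^2/(1+x_2)$ is radially affine, and it is affine on no disc. It suffices to prove the following for every function $u$ arising in an ICKAN: if $u$ is radially affine on an open disc in $(0,1)^2$, then $u$ is affine on some smaller disc. We argue by induction on the construction of $u$.

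The property holds for a function of one coordinate, since neither coordinate is constant along a radial line in $(0,1)^2$. If a sum of convex functions is radially affine, so is each term, and we shrink the disc once for each term.

Now let $\phi$ be convex and non-decreasing, let $u$ be convex with the property, and suppose that $\phi(u)$ is radially affine and not constant on a disc. On a smaller disc, $u$ takes its values in an interval where $\phi$ is strictly increasing. There $\phi^{-1}$ is concave, so $u=\phi^{-1}(\phi(u))$ is concave along radial lines. Being convex, $u$ is radially affine, and hence affine on a still smaller disc. If it is constant there, we are done. Otherwise it is non-constant on some radial segment, because these segments are not all parallel. Then $\phi$ is affine on the image of this segment, and $\phi(u)$ is affine near its midpoint. \hfill$\square$

\subsection{Second statement}
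The function is $C^2$, so it is strongly convex for $R$ large. It is a superposition of $C^2$ cubic splines because $2x_1x_2=(x_1+x_2)^2-x_1^2-x_2^2$. It is analytic at no point of the surface $S=\{x\in(0,1)^3:x_3=x_1x_2\}$.

Suppose that it is an ICKAN with piecewise analytic edges. Consider the finitely many compact convex sets $\{x\in K:u(x)\le b\}$, where $u$ is a coordinate or a neuron and $b$ is a breakpoint of an edge leaving it. Near an interior point of $K$ lying on none of their boundaries, every edge uses a single piece, so the output is analytic. These boundaries therefore cover $S$.

By Baire's theorem, one of them contains a nonempty relatively open part of $S$. A supporting plane at a point of this part gives a non-constant affine function $\ell$ such that $\ell(x_1,x_2,x_1x_2)$ has a local minimum. This is impossible, because that function is harmonic and non-constant. \hfill$\square$

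\section{Proof of Theorems \ref{th:conv} and \ref{th:pickan}}\label{app:conv}
\subsection{Proof of Theorem \ref{th:conv}}
Take the network given by Theorem \ref{th:main}. This time, continue each $\phi_j$ to a smooth function on $\R$ with $\phi_j',\phi_j''>0$. To do so, extend $\phi_j''$ to a smooth positive function whose integral to the left of the original interval is smaller than the slope at its left end. In the layered form, every neuron has a compact interval. Replace each edge by its cubic Hermite interpolant on the uniform grid of this interval.

Affine edges are unchanged. For the other edges, the error in the $j$th derivative is $O(P^{j-4})$ on every cell, for $j=0,1,2$ \cite{birkhoff}. For $P$ large, their interpolants therefore have positive second derivative on each closed cell and a positive initial slope. All edges remain monotone and keep their end values. So the intervals of the neurons are unchanged, and we obtain a Cubic-ICKAN $F_P$ with uniform grids.

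The exact edges and their derivatives are Lipschitz on these intervals. By induction on the layers and the chain rule, every neuron is changed by $O(P^{-4})$ and its gradient by $O(P^{-3})$. Small values of $P$ are covered by enlarging $C_f$. Piecewise-linear interpolation preserves convexity and monotonicity and has error $O(P^{-2})$, so the same argument gives the P1 case.

For the second statement, let $f\in C^r(K)$ be convex. Compose it with a slight contraction toward the center of $K$, mollify, add a small multiple of $q$, and approximate the result by a polynomial in $C^{\max(r,2)}(K)$. This shows that $f$ is a limit in $C^r(K)$ of strongly convex polynomials. We conclude by Theorem \ref{th:cubic} for adaptive grids, and by the first statement for uniform grids. \hfill$\square$

\subsection{Proof of Theorem \ref{th:pickan}}
By compactness and the Schur complement criterion, $g(x,y)=f(x,y)+R|x|^2$ is strongly convex in $(x,y)$ for $R$ large. Take the layered form of a network for $g$, given by Theorem \ref{th:main}, or by Theorem \ref{th:cubic} if $f$ is a polynomial. Its first layer outputs $(x,-x,y,-y)$. In \eqref{eq:pickan}, set
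\[
A_0(x)=(x,-x,0,0,-R|x|^2),\qquad B_0(y)=(0,0,y,-y,0),\qquad A_i=0\quad(i\ge1),
\]
adding zero channels to reach a common width. The later layers $B_i$ run the network for $g$ and copy the channel $-R|x|^2$, which the last layer adds to the output. The result is $f$. The edges of $A_0$ are polynomials of degree at most $2$, so they are allowed in the cubic version.

The regularization used in the previous proof shows that every continuous function convex in $y$ is a uniform limit of polynomials with positive definite Hessian in $y$. For each of these, we interpolate the edges of the exact network as in the proof of Theorem \ref{th:conv}. The additional edges $-Rx_i^2$ are smooth and are subject to no constraint. This gives P1 and cubic PICKANs with uniform grids which converge to the polynomial as $P\to\infty$. \hfill$\square$

\end{document}
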